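# When does a projected likelihood contrast vanish? The sharp collapse threshold for Gaussian mixtures with known proportions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Projected Likelihood Contrast (PLC) compares a mixture with a single population after freezing the nuisance parameter at its null estimate. We ask when such a contrast is zero for *every* sample. Take a Gaussian location mixture in any dimension, with any number of components and known proportions, the smallest being $p_*$. Freeze the common covariance at $t$ times the sample covariance. We prove that the contrast vanishes identically if and only if

$$t\ \ge\ \max\left\{\frac{1}{2\log\frac1{1-p_*}},\ \frac{1-2p_*}{2p_*(1-p_*)\log\frac{1-p_*}{p_*}}\right\}.$$

The two terms cross at $p_*=(3-\sqrt5)/2$. The proof rests on a sharp inequality between average relative entropy and $\chi^2$-information. The result also gives the exact worst-case ratio of the global to the local critical temperature of soft $k$-means. For two equal proportions the threshold is $1$, so the PLC is zero whatever the data. A slight deflation of the variance turns it into the kurtosis test.

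*AMS subject classifications:* Primary 62H30, 62F03; secondary 94A17.
*Keywords and phrases:* Gaussian mixtures, projected likelihood contrast, critical temperature, Kearns–Saul inequality.

## 1. Introduction

A convenient way to test a mixture for homogeneity is to estimate the nuisance parameter under the null hypothesis and hold it fixed while the mixture is fitted. When that parameter is a covariance, its null estimate already contains the spread between the components. It may then be too large for any splitting of the means to raise the likelihood.

Let $Z_1,\dots,Z_N\in\mathbb R^d$ have mean $\bar Z$ and covariance $S=N^{-1}\sum_i(Z_i-\bar Z)(Z_i-\bar Z)'$. Fix $k\ge2$ positive proportions $p=(p_1,\dots,p_k)$ and put $p_*=\min_jp_j$. With $\phi$ the Gaussian density and $\Sigma$ positive definite, the log-likelihood is

$$L_N(\theta_1,\dots,\theta_k,\Sigma)=\sum_{i=1}^N\log\sum_{j=1}^kp_j\,\phi(Z_i|\theta_j,\Sigma).\tag{1.1}$$

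We study the contrast

$$\Lambda_N(\Sigma)=2\Big(\sup_{\theta_1,\dots,\theta_k}L_N(\theta_1,\dots,\theta_k,\Sigma)-L_N(\bar Z,\dots,\bar Z,\Sigma)\Big).\tag{1.2}$$

The PLC of Sengupta and Mazumder [11] is $\Lambda_N(S)$. For $d=1$ and $p=(\frac12,\frac12)$ they found that it tends to zero in probability under the null. This prompts a question that involves neither a sampling model nor a limit: *for which $p$ and $t$ is $\Lambda_N(tS)$ zero for every sample?*

Earlier work bears on the question from several sides. The likelihood ratio test with known proportions was studied by Goffinet et al. [2]. For equal proportions and $\Sigma=\sigma^2I$, maximizing (1.1) is soft $k$-means. Rose et al. [8] showed that the collapsed fit $\theta_1=\dots=\theta_k=\bar Z$ loses *local* stability at $\sigma^2=\lambda_{\max}(S)$. Serov et al. [12, Proposition 3.1] give the corresponding local criterion for Gaussian mixture populations, and study the symmetric two-component population in more detail. Felix Arredondo et al. [1, Proposition 9] supplement the local criterion with a cruder global one. We know of no earlier determination of the best global constant.

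One of our two constants is that of Hoeffding [3] and Kearns and Saul [4]. Lower bounds for relative entropy by the $\chi^2$-divergence appear in Sason and Verdú [10] and Makur and Zheng [5], and sharp bounds in the opposite direction in Sason [9]. Topsøe [14] bounds the binary entropy by functions of $u(1-u)$, and our Lemma A.1 is a bound of that type.

Section 2 states the results. Section 3 applies them to the null distribution and the power of the test. All proofs are collected in the Appendix.

## 2. Exact vanishing of the PLC statistic

For $0<x<1$ define

$$\ell(x)=\log\frac1{1-x},\qquad \kappa(x)=\frac{x(1-x)}{1-2x}\log\frac{1-x}{x}=\frac12-\sum_{n\ge1}\frac{(1-2x)^{2n}}{4n^2-1},\tag{2.1}$$

with $\kappa(\frac12)=\frac12$. The series shows that $\kappa$ is concave, increases strictly on $(0,\frac12]$, and satisfies $\kappa(x)\ge\frac12\{1-(1-2x)^2\}$. For $x\le\frac12$ put

$$c(x)=\min\{\ell(x),\kappa(x)\},\qquad T(x)=\frac1{2c(x)}.$$

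Thus $c$ is increasing.

The function $G(r)=\log(1/r)/(1-r)=\int_0^1(1-s+sr)^{-1}ds$ is strictly decreasing. Since $\ell(x)=xG(1-x)$ and $\kappa(x)=xG(x/(1-x))$, the ratio $\ell(x)/x$ is increasing, and

$$\ell(x)\le\kappa(x)\iff x\le(1-x)^2\iff x\le p_0:=\frac{3-\sqrt5}2=0.3819\ldots\tag{2.2}$$

The number $p_0$ is the inverse square of the golden ratio.

Write $D(q\|p)=\sum_jq_j\log(q_j/p_j)$. We first record a form of the familiar free energy representation of a mixture likelihood (Neal and Hinton [6]). Here and below, terms with $EQ_j=0$ are omitted.

**Lemma 2.1.** *Let $X_i=\Sigma^{-1/2}(Z_i-\bar Z)$, and let $E$ denote the average over $i$. Then*

$$\frac{\Lambda_N(\Sigma)}N=\sup_Q\Big\{\sum_{j=1}^k\frac{|E(Q_jX)|^2}{EQ_j}-2\,E\,D(Q\|p)\Big\},\tag{2.3}$$

*where $Q$ assigns a probability vector of length $k$ to each observation.*

Our main result follows. The notation $A\succeq B$ means that $A-B$ is positive semidefinite.

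**Theorem 2.2.** *Let $k\ge2$, $d\ge1$ and $p$ be arbitrary.*

(i) *If $\Sigma\succeq T(p_*)S$, then $\Lambda_N(\Sigma)=0$. If $\Sigma\succeq tS$ for some $t>T(p_*)$, the collapsed fit is the only maximizer of* (1.1) *over the means.*

(ii) *If $0<t<T(p_*)$, then for every sufficiently large $N$ there is a sample with nonsingular $S$ and $\Lambda_N(tS)>0$.*

(iii) *If $\Sigma\succeq S$ fails, then $\Lambda_N(\Sigma)>0$.*

Part (iii) is the local instability of [8], included for comparison. Table 1 lists some values of the threshold.

TABLE 1. *The threshold $T$ as a function of the smallest proportion*

| $p_*$ | 1/2 | 0.45 | 0.40 | $p_0$ | 1/3 | 1/4 | 1/10 |
|---|---|---|---|---|---|---|---|
| $T(p_*)$ | 1 | 1.007 | 1.028 | 1.039 | 1.233 | 1.738 | 4.746 |

Samples with a single outlier establish (ii) for every $p$, by two different mechanisms. When $p_*<p_0$, the lightest component is given entirely to the outlier. When $p_0<p_*<\frac12$, it is better to reverse the two membership probabilities of the outlier and leave all the others at $p$.

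Since $T$ is decreasing, part (i) also covers estimated proportions. If they are constrained to be at least $x$, no mixture with any number of components improves on a single Gaussian once $\Sigma\succeq T(x)S$.

The substance of part (i) is an information inequality. For a random probability vector $Q$, put

$$\chi(Q)=\sum_{j=1}^k\frac{\operatorname{Var}Q_j}{EQ_j}.$$

**Theorem 2.3.** *Every random probability vector $Q$ of length $k$ satisfies*

$$E\,D(Q\|p)\ \ge\ c(p_*)\,\chi(Q).\tag{2.4}$$

*For each $p$ the constant is the best possible.*

If $Q$ is the conditional law of a label $J$ given $X$, then $\chi(Q)$ is the $\chi^2$-information between $X$ and $J$. The left side of (2.4) equals $I(X;J)+D(P_J\|p)$, where $I$ is mutual information. Comparisons of divergences as in [5, 10] bound $I(X;J)$ below by $\chi(Q)$ times a factor that tends to zero with the smallest atom of $P_J$. That does not suffice here, because $P_J$ is free in (2.3). Indeed, for $p_*<p_0$ the extremal examples send an atom of $P_J$ to zero.

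**Corollary 2.4.**

(i) *The PLC $\Lambda_N(S)$ vanishes for all samples with nonsingular $S$ if and only if $p=(\frac12,\frac12)$.*

(ii) *For $k$ equal proportions, let $\sigma_c^2=\inf\{\sigma^2:\Lambda_N(\sigma^2I)=0\}$ be the global critical temperature. If $k=2$, then $\sigma_c^2=\lambda_{\max}(S)$ for every sample. If $k\ge3$, then*

$$\lambda_{\max}(S)\ \le\ \sigma_c^2\ \le\ \frac{\lambda_{\max}(S)}{2\log\frac k{k-1}},$$

*and the upper constant cannot be improved in any dimension.*

The statistic of [11] therefore lies exactly at its threshold. The last theorem describes what happens just below it.

**Theorem 2.5.** *Let $d=1$, $p=(\frac12,\frac12)$ and $S>0$. Put $\hat\mu_r=N^{-1}\sum_i(Z_i-\bar Z)^r/S^{r/2}$. If $0<\varepsilon\le\frac1{10}$ and $12\varepsilon\hat\mu_6<\hat\mu_4$, then*

$$\frac{3N\varepsilon^2}{2(1+\varepsilon)^2\hat\mu_4}\ \le\ \Lambda_N\Big(\frac S{1+\varepsilon}\Big)\ \le\ \frac{3N\varepsilon^2}{2(\hat\mu_4-12\varepsilon\hat\mu_6)}.\tag{2.5}$$

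## 3. Consequences for two equally weighted Gaussians

In this section $d=1$, $p=(\frac12,\frac12)$ and $0<\varepsilon_N=o(N^{-1/2})$. Write $\Lambda_N^-=\Lambda_N(S/(1+\varepsilon_N))$ for the deflated contrast. Since $\hat\mu_4\ge1$, Theorem 2.5 gives, whenever $\hat\mu_6=O_P(1)$,

$$W_N:=\sqrt{\frac{3N}8}\Big(\frac{2\Lambda_N^-}{N\varepsilon_N^2}-1\Big)=\sqrt{\frac{3N}8}\Big(\frac3{\hat\mu_4}-1\Big)+o_P(1).\tag{3.1}$$

### 3.1. Null distribution of the deflated contrast

For Gaussian data $\sqrt N(\hat\mu_4-3)\Longrightarrow N(0,24)$. Hence $W_N\Longrightarrow N(0,1)$.

Table 1 of [11] reports small positive null percentiles for the PLC. By Corollary 2.4(i), they cannot be percentiles of the statistic as defined. Theorem 2.5 suggests an explanation. If the variance plugged in is $(1-1/N)S$, the contrast equals $3/(2N\hat\mu_4)$ up to a factor $1+O_P(1/N)$.

Table 2 evaluates this expression at the tabulated percentage points of the sample kurtosis [7]. All six values agree with the reported ones to the printed precision. The agreement is evidence for this explanation, though it does not establish how the reported values were computed.

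TABLE 2. *Null percentiles of $3/(2N\hat\mu_4)$ and those reported in* [11]

| $N$ | 5% and 95% points of $\hat\mu_4$ | 5th percentile | Reported | 95th percentile | Reported |
|---|---|---|---|---|---|
| 50 | 2.15, 3.99 | 0.0075 | 0.008 | 0.0140 | 0.014 |
| 100 | 2.35, 3.77 | 0.0040 | 0.004 | 0.0064 | 0.006 |
| 200 | 2.51, 3.57 | 0.0021 | 0.002 | 0.0030 | 0.003 |

### 3.2. Power of the deflated contrast

Any test based on $\Lambda_N(S)$ has power equal to its size. Consider instead the test that rejects when $W_N>1.645$, which has asymptotic level $0.05$.

If the components have variance $\sigma^2$ and $\Delta=|\theta_1-\theta_2|/(2\sigma)$, the mixture has kurtosis $3-2\Delta^4/(1+\Delta^2)^2$. By (3.1), the test is consistent against every fixed $\Delta>0$.

For $\Delta=\delta N^{-1/8}$, Lyapunov's central limit theorem for the first four sample moments and the delta method give $\sqrt N(\hat\mu_4-3)\Longrightarrow N(-2\delta^4,24)$. The power therefore tends to $\Phi(\delta^4/\sqrt6-1.645)$. This is the limiting power of the one-sided kurtosis test, whose local optimality properties are discussed by Takemura et al. [13].

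## Appendix: Proofs of the results of Section 2

### A.1. A bound on the binary entropy

Put $\omega(x)=\log\frac{1-x}x$. The binary entropy is $h(x)=\ell(x)+x\omega(x)$, and we set $\alpha=h-\kappa$. The functions $h,\kappa,\alpha$ are symmetric about $\frac12$. For scalar arguments, $D$ denotes the binary divergence

$$D(u\|x)=\ell(x)+u\,\omega(x)-h(u).$$

**Lemma A.1.** *The function $\alpha$ is positive and increasing on $(0,\frac12]$. Let $U$ be a random variable in $[0,1]$, let $0<x<1$, and put $z=\{E[U(1-U)]/(x(1-x))\}^{1/2}$. Then, with $\alpha$ and $\kappa$ evaluated at $x$,*

$$Eh(U)\ \le\ 2\alpha z+(\kappa-\alpha)z^2=h(x)-\kappa(1-z^2)-\alpha(1-z)^2.\tag{A.1}$$

*Proof.* Write $h(u)=F(s)$ with $s=\sqrt{u(1-u)}\in[0,\frac12]$, and put $w=\sqrt{1-4s^2}$. Differentiation gives

$$F'(s)=\frac{4s\operatorname{artanh}w}{w},\qquad F''(s)=\frac{4(\operatorname{artanh}w-w)}{w^3}=4\sum_{n\ge0}\frac{w^{2n}}{2n+3}.$$

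So $F''$ decreases strictly in $s$, and $F'$ is strictly concave. Also $F(0)=F'(0+)=0$.

At $s_0=\sqrt{x(1-x)}$ we have $s_0F'(s_0)=2\kappa(x)$, so $\alpha(x)=F(s_0)-s_0F'(s_0)/2$. As a function of $s_0$, this vanishes at $0$ and has derivative $\{F'(s_0)-s_0F''(s_0)\}/2>0$. This proves the first assertion.

The function $F(s)/s=\int_0^1F'(\tau s)\,d\tau$ is concave, so it lies below its tangent at $s_0$. Multiplying that inequality by $s$ gives

$$F(s)\le2\alpha\,(s/s_0)+(\kappa-\alpha)(s/s_0)^2.$$

Now put $s=\sqrt{U(1-U)}$, take expectations, and use $Es\le(Es^2)^{1/2}$. ∎

We note two consequences. If $U$ has mean $m\in(0,1)$ and $\rho=\operatorname{Var}U/(m(1-m))$, then $E[U(1-U)]=m(1-m)(1-\rho)$. Taking $x=m$ in (A.1) gives

$$E\,D(U\|m)\ \ge\ \kappa(m)\rho+\alpha(m)\big(1-\sqrt{1-\rho}\,\big)^2.\tag{A.2}$$

Taking $U=u$ constant and dropping the last term of (A.1) gives the known inequality [3, 4]

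$$D(u\|x)\ \ge\ \kappa(x)\frac{(u-x)^2}{x(1-x)}.\tag{A.3}$$

### A.2. Proof of inequality (2.4)

Replacing $Q$ by $(1-\epsilon)Q+\epsilon p$ and letting $\epsilon\downarrow0$, we may assume that all coordinates of $Q$ are positive. We use induction on $k$.

**Step 1: two components.** Let $p=(x,1-x)$ with $x\le\frac12$, and let $Q=(U,1-U)$. Define $m$ and $\rho$ as above, and put $r=1-\rho\in(0,1]$. Then

$$\chi(Q)=\rho,\qquad E\,D(Q\|p)=\ell(x)+m\,\omega(x)-Eh(U).$$

If $m>\frac12$, replacing $U$ by $1-U$ preserves $\rho$ and does not increase the divergence. So assume $m\le\frac12$.

Put $v=x(1-x)$, $M=m(1-m)$ and $w=1-2x$. In (A.1) we then have $z^2=rM/v$. Functions written without an argument are evaluated at $x$. Note that $\kappa w=v\omega$.

*Case $x\ge p_0$.* Here $c=\kappa\le\ell$. By (A.1),

$$E\,D(Q\|p)-\kappa\rho\ \ge\ A-2\alpha z+Bz^2,$$

where

$$A=\ell-\kappa+m\omega=\alpha+(m-x)\frac{\kappa w}v,\qquad B=\alpha-\kappa\,\frac{M-v}M.$$

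We have $A>0$, since $\ell-\kappa$ and $\omega$ are nonnegative and do not vanish together. It is therefore enough to show $AB\ge\alpha^2$.

Let $y=1-x-m\in[0,1-x]$, so that $M-v=(m-x)y$. Expanding the product gives

$$AB-\alpha^2=\frac{\kappa\,(m-x)^2}{vM}\,\big[\alpha v-(\kappa-\alpha)wy\big].$$

The bracket is affine in $y$. It equals $\alpha v>0$ at $y=0$, and it equals $(1-x)^2(\ell-\kappa)\ge0$ at $y=1-x$. This settles the case.

*Case $x\le p_0$.* Here $c=\ell$, and the claim is

$$Eh(U)\le m\,\omega(x)+r\,\ell(x).\tag{A.4}$$

For fixed $U$, the right side has derivative $(rx-m)/(x(1-x))$ in $x$. Its minimum over $(0,p_0]$ is thus attained at $\min(p_0,m/r)$. The previous case gives (A.4) at $p_0$. We may therefore assume $x=m/r\le p_0$, and the right side of (A.4) becomes $rh(x)$.

Put $\beta=x/(1-x)$. Then $z^2=r^2(1+\beta\rho)$ and $x\omega=(1-\beta)\kappa$. Using (2.2),

$$\kappa-\alpha=\beta\kappa+(\kappa-\ell)\ge\beta\kappa.$$

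Inserting $2z\le r+z^2/r$ in (A.1), we obtain

$$\begin{aligned}Eh(U)&\le r\big[\alpha+(1+\beta\rho)\{\kappa-(\kappa-\alpha)\rho\}\big]\\&\le r\big[\alpha+(1-\beta^2\rho^2)\,\kappa\big]\ \le\ rh(x).\end{aligned}$$

This proves (2.4) for $k=2$.

**Step 2: splitting off a component.** Let $k\ge3$. For a positive probability vector $q$, write $\tilde q=(q_2,\dots,q_k)/(1-q_1)$. With $\chi^2(q\|n)=\sum_j(q_j-n_j)^2/n_j$, direct calculation gives

$$\begin{aligned}D(q\|n)&=D(q_1\|n_1)+(1-q_1)\,D(\tilde q\|\tilde n),\\ \chi^2(q\|n)&=\frac{(q_1-n_1)^2}{n_1(1-n_1)}+\frac{(1-q_1)^2}{1-n_1}\,\chi^2(\tilde q\|\tilde n).\end{aligned}\tag{A.5}$$

These identities extend (A.3) to

$$D(q\|n)\ge\kappa(n_*)\,\chi^2(q\|n),\qquad n_*=\min_jn_j.\tag{A.6}$$

To see this, label the coordinates so that $q_1\ge n_1$. Then $(1-q_1)^2/(1-n_1)\le1-q_1$. Moreover $n_1$, $1-n_1$ and all entries of $\tilde n$ are at least $n_*$. So (A.6) follows from (A.3) by induction on the length of the vectors.

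We return to (2.4). Its left side depends on $p$ only through $\sum_j(EQ_j)\log(1/p_j)$. Permuting $p$ into the same order as $EQ$ does not increase this sum, and it leaves the right side unchanged. Hence we may assume

$$m:=EQ_1=\min_jEQ_j,\qquad x:=p_1=p_*.$$

Since $x\le\frac13<p_0$, we have $c(x)=\ell(x)$. Put $K=D(m\|x)$. We must show that

$$\Gamma:=E\,D(Q\|p)-\ell(x)\chi(Q)\ge0.$$

We derive two lower bounds for $\Gamma$. For the first, note that $E\,D(Q\|p)=D(EQ\|p)+E\,D(Q\|EQ)$, that $D(EQ\|p)\ge K$ by (A.5), and that $\chi(Q)=E\chi^2(Q\|EQ)$. Then (A.6) gives

$$\Gamma\ \ge\ K+\{\kappa(m)-\ell(x)\}\,\chi(Q).\tag{A.7}$$

For the second, define a new expectation by $\tilde E[\,\cdot\,]=E[(1-Q_1)\,\cdot\,]/(1-m)$. Under it $\tilde Q$ has mean $(EQ_2,\dots,EQ_k)/(1-m)$. Let $\tilde\chi$ be $\chi(\tilde Q)$ computed under $\tilde E$, and let $\rho=\operatorname{Var}Q_1/(m(1-m))$. By (A.5) and $1-Q_1\le1$,

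$$\chi(Q)\le\rho+\tilde\chi,\qquad E\,D(Q\|p)=E\,D(Q_1\|x)+(1-m)\,\tilde E\,D(\tilde Q\|\tilde p).$$

Every entry of $\tilde p$ is at least $\beta=x/(1-x)$. The induction hypothesis therefore gives

$$\Gamma\ \ge\ \{E\,D(Q_1\|x)-\ell(x)\rho\}+\{(1-m)c(\beta)-\ell(x)\}\,\tilde\chi.\tag{A.8}$$

The first brace is nonnegative by Step 1. Consequently $\Gamma\ge0$ as soon as

$$\kappa(m)\ge\ell(x)\qquad\text{or}\qquad(1-m)c(\beta)\ge\ell(x).\tag{A.9}$$

If $m\ge x$, the first condition holds by (2.2). If $m<x$ and $\beta\le p_0$, the second holds, because

$$(1-m)\ell(\beta)\ge(1-x)\ell(\beta)=x\,\frac{\ell(\beta)}\beta\ge\ell(x).$$

For $k\ge4$ we always have $\beta\le\frac13<p_0$. Only the case $k=3$ with $\beta>p_0$ remains.

**Step 3: three nearly equal components.** Now $c(\beta)=\kappa(\beta)$. Put $e=1-2\beta\in[0,\frac14)$ and $c_0=\log\frac32$. Since $\omega(x)=-\log\beta$ and $\ell(x)=\log(1+\beta)$,

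$$\omega(x)\ge\log2+e,\qquad\ell(x)\le c_0-\frac e3,\qquad\kappa(\beta)\ge\frac{1-e^2}2.\tag{A.10}$$

We use the following values, rounded to six decimals:

$$\begin{gathered}c_0=0.405465,\qquad\kappa(\tfrac14)=\tfrac38\log3=0.411980,\qquad\kappa(\tfrac3{16})=\tfrac{39}{160}\log\tfrac{13}3=0.357420,\\ \alpha(\tfrac3{16})=0.125158,\qquad D(\tfrac14\|\tfrac13)=\tfrac74\log3-\tfrac{11}4\log2=0.016417.\end{gathered}$$

If $m\ge\frac14$, the first condition in (A.9) holds. If $m\le\frac3{16}$, the second holds, because $\frac{13}{32}(1-e^2)\ge c_0-e/3$. So assume that $\frac3{16}<m<\frac14$ and that both conditions fail. Set

$$a=c_0-\kappa(m)>0,\qquad b=c_0-\frac{1-m}2,\qquad K_0=D(m\|\tfrac13).$$

By (A.10),

$$K-\ell(x)=m\,\omega(x)-h(m)\ \ge\ K_0-c_0+me.\tag{A.11}$$

The bound $\operatorname{Var}Q_j\le EQ_j(1-EQ_j)$ gives $\chi(Q)\le2$, and likewise $\tilde\chi\le1$. Hence (A.7) and (A.11) yield

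$$\Gamma\ge K_0-2a.\tag{A.12}$$

Next, use $E\,D(Q_1\|x)=K+E\,D(Q_1\|m)$ and (A.2) in (A.8). With $y=1-\sqrt{1-\rho}$, so that $\rho=2y-y^2$, we obtain

$$\Gamma\ \ge\ \big[K-\ell(x)+(1-m)\kappa(\beta)\big]-\big[2ay-\{a+\alpha(m)\}y^2\big].$$

The first bracket is at least $K_0-b+me-e^2/2\ge K_0-b$. The second is at most $a^2/(a+\alpha(m))$. By monotonicity and the values above, $a<\frac1{20}$ and $\alpha(m)>\frac18$. The second bracket is therefore at most $2a/7$, and

$$\Gamma\ge K_0-b-\tfrac27a.\tag{A.13}$$

Add one third of (A.12) to two thirds of (A.13). Then bound $K_0$, which is convex in $m$, by its tangent at $\frac14$, where the slope is $-c_0$. This gives $\Gamma\ge\Psi(m)$, with

$$\Psi(m)=D(\tfrac14\|\tfrac13)+(\tfrac14-m)c_0-\tfrac23\Big(c_0-\frac{1-m}2\Big)-\tfrac67\{c_0-\kappa(m)\}.$$

The function $\Psi$ is concave. To five decimals, $\Psi(\frac3{16})=0.00110$ and $\Psi(\frac14)=0.00169$. So $\Psi>0$ on the whole interval, and (2.4) is proved. The optimality of its constant is shown in A.3. ∎

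### A.3. Proofs of Lemma 2.1, Theorem 2.2 and Corollary 2.4

*Lemma 2.1.* Put $\vartheta_j=\Sigma^{-1/2}(\theta_j-\bar Z)$. Apply the Gibbs formula $\log\sum_jp_j\exp(a_j)=\max_q\{\sum_jq_ja_j-D(q\|p)\}$ to each observation. This shows that $\Lambda_N(\Sigma)/N$ is the supremum over $\vartheta$ and $Q$ of

$$\sum_j\big\{2\vartheta_j'E(Q_jX)-|\vartheta_j|^2EQ_j\big\}-2\,E\,D(Q\|p).\tag{A.14}$$

For fixed $Q$ the maximum is at $\vartheta_j=E(Q_jX)/EQ_j$, which gives (2.3). ∎

*Theorem 2.2(i).* If $\Sigma\succeq tS$, then $EX=0$ and $I\succeq tE(XX')$. By the Cauchy–Schwarz inequality, $|E(Q_jX)|^2\le t^{-1}\operatorname{Var}Q_j$. By (2.4), the expression in braces in (2.3) is then at most

$$\{t^{-1}-2c(p_*)\}\,\chi(Q).$$

This is nonpositive for $t\ge T(p_*)$.

Now let $t>T(p_*)$, and let $\vartheta$ maximize the likelihood. Together with its posterior probabilities $Q$, which are positive, it maximizes (A.14). The last bound forces $\chi(Q)=0$. So $Q$ is constant, and $\vartheta_j=E(Q_jX)/EQ_j=0$ for every $j$.

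*Theorem 2.2(ii).* Let $x=p_1=p_*$ and $N>d$. Choose a sample with nonsingular $S$ whose first coordinates are $1,0,\dots,0$. Take $Q=(U,(1-U)\tilde p)$, where $U$ equals $u_1$ at the first observation and $u_0$ at the others.

Each $Q_j$ is an affine function of $Z$. For $\Sigma=tS$ this gives $|E(Q_jX)|^2=t^{-1}\operatorname{Var}Q_j$. By (2.3),

$$\Lambda_N(tS)\ \ge\ N\Big\{\frac{\operatorname{Var}U}{t\,EU(1-EU)}-2\,E\,D(U\|x)\Big\}.$$

For $(u_1,u_0)=(1,0)$, the right side equals $N\{t^{-1}-2\ell(x)\}-2\omega(x)$. It is eventually positive if $t<1/(2\ell(x))$.

For $(u_1,u_0)=(u,x)$, the right side tends to

$$\frac{(u-x)^2}{t\,x(1-x)}-2D(u\|x).$$

If $x<\frac12$, then $u=1-x$ gives equality in (A.3). If $x=\frac12$, the ratio of the two sides of (A.3) tends to $1$ as $u\to\frac12$. In either case the limit is positive for a suitable $u$ whenever $t<1/(2\kappa(x))$. This proves (ii).

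A larger constant in (2.4) would give a smaller threshold in (i), contradicting (ii). This completes the proof of Theorem 2.3 as well.

*Theorem 2.2(iii).* Choose a unit vector $\xi$ with $\lambda=E(\xi'X)^2>1$. Take $Q$ of the form above with $U=x+\epsilon\,\xi'X$. The expression in (2.3) is at least $\epsilon^2(\lambda^2-\lambda)/(x(1-x))+O(\epsilon^3)$, which is positive for small $\epsilon>0$. ∎

*Corollary 2.4.* We have $T(\frac12)=1$, and $T(x)>1$ for $x<\frac12$. This gives (i). For $k\ge3$, (2.2) gives $T(1/k)=1/(2\log\frac k{k-1})$. The bounds in (ii) now follow from Theorem 2.2(i) and (iii).

By (2.3), $\Lambda_N(\sigma^2I)$ is nonincreasing in $\sigma^2$. Also $\Lambda_N(tS)$ is affine invariant, so the sample in Theorem 2.2(ii) can be transformed to have $S=I$. It then has $\sigma_c^2\ge t$, which proves sharpness. ∎

### A.4. Proof of Theorem 2.5

Let $Y_i=(Z_i-\bar Z)/\sqrt S$ and $t=1/(1+\varepsilon)$.

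For the lower bound, take $\theta_{1,2}=\bar Z\pm t\tau\sqrt S$. Since $\log\cosh y\ge y^2/2-y^4/12$,

$$\Lambda_N(tS)/N\ \ge\ 2E\log\cosh(\tau Y)-t\tau^2\ \ge\ (1-t)\tau^2-\hat\mu_4\tau^4/6.$$

The maximum over $\tau$ is $3(1-t)^2/(2\hat\mu_4)$, as required.

For the upper bound, write $Q=(\frac{1+V}2,\frac{1-V}2)$ with $|V|\le1$. Let $H$ be the expression in braces in (2.3). We may assume $H>0$, which implies that $s=EV$ satisfies $|s|<1$. Put

$$g=E(VY),\qquad\gamma=\frac{g^2}{1-s^2},\qquad R=\{E(V-gY)^2\}^{1/2}.$$

The power series of the binary divergence gives $2D(Q\|p)\ge V^2+V^4/6$. Thus

$$H\le(1+\varepsilon)\gamma-EV^2-EV^4/6.\tag{A.15}$$

We have $R^2\ge s^2$ and $EV^2=g^2+R^2\le1$. Hence $\gamma\le1$ and $\gamma=g^2+\gamma s^2\le EV^2$. So (A.15) implies $0<H\le\varepsilon\gamma-\gamma^2/6$. It follows that $g^2\le\gamma<6\varepsilon$ and $(1+\varepsilon)\gamma<\frac23$. Therefore

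$$(1+\varepsilon)\gamma-EV^2=\varepsilon g^2+(1+\varepsilon)\gamma s^2-R^2\ \le\ \varepsilon g^2-R^2/3.$$

Convexity of the fourth power and the Cauchy–Schwarz inequality give $EV^4\ge\hat\mu_4g^4-4|g|^3\hat\mu_6^{1/2}R$. Substitute both bounds in (A.15) and maximize over $R$. This yields

$$H\ \le\ \varepsilon g^2-\frac{\hat\mu_4g^4}6+\frac{\hat\mu_6g^6}3\ \le\ \varepsilon g^2-\frac{\hat\mu_4-12\varepsilon\hat\mu_6}6\,g^4\ \le\ \frac{3\varepsilon^2}{2(\hat\mu_4-12\varepsilon\hat\mu_6)}.\qquad∎$$
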